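# A SECOND ORDER EKELAND PRINCIPLE ON CLOSED SEMI-ALGEBRAIC SUBMANIFOLDS OF $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $M$ be a semi-algebraic $C^2$-submanifold which is closed in $\mathbb R^n$. We show that every approximate minimizer of a $C^2$-function on $M$ lies near a point satisfying both an Ekeland inequality and an approximate second order condition for the Riemannian Hessian. No curvature bound is assumed, and the constant depends only on $n$ and on the number and degrees of the polynomials defining $M$. In particular, Omori's maximum principle holds on $M$. For a polynomial with a finite unattained infimum, such points can be chosen on a Nash curve, but in general on no tangency curve. Among o-minimal structures on the real field, the localized principle holds exactly in the polynomially bounded ones.

*Key words and phrases.* Ekeland's variational principle, second order condition, Omori's maximum principle, tangency curve, Lipschitz stratification.

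## 1. Introduction

Let $M$ be a complete Riemannian manifold with distance $d_M$, and let $f:M\to\mathbb R$ be a $C^2$-function bounded from below. Given $\epsilon,\lambda>0$ and a point $u$ with $f(u)\le\inf_Mf+\epsilon$, Ekeland's principle [7] provides $v\in M$ such that
$$f(v)\le f(u),\qquad d_M(u,v)\le\lambda,\qquad f(z)\ge f(v)-\frac{\epsilon}{\lambda}d_M(v,z)\quad\text{for all }z\in M.$$
Hence $f$ has minimizing sequences $\{v_k\}$ with $\|\nabla_Mf(v_k)\|\to0$. Write $\mu(x)$ for the least eigenvalue of the Riemannian Hessian $\operatorname{Hess}_Mf(x)$. Such a sequence satisfies the *second order condition* if
$$\liminf_k\mu(v_k)\ge0.$$

On $\mathbb R^n$ these sequences exist by the principle of Borwein and Preiss [3]. For a polynomial which does not attain its infimum, Nguyen Thi Thao [16] located them on a half-branch of the tangency curve, formed by minimizers of $f$ on concentric spheres. Tangency curves are also a standard tool for constrained problems [19]. It is therefore natural to ask what remains of this theorem when the polynomial is restricted to a smooth algebraic set $M$.

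Here even the existence of the sequences is unclear. If $v$ minimizes $f+K\|\cdot-a\|^2$ on $M$, the resulting lower bound for $\mu(v)$ involves the product of the second fundamental form with the normal component of $v-a$. This product need not be small.

On a general complete manifold, the existence of the sequences for every $f$ is known as Omori's maximum principle, and it can fail. It holds if the sectional curvature is bounded from below [17], or decreases at most about quadratically. More generally, it holds if there is an exhaustion function with controlled gradient and Hessian; see [20], [11] and the survey [13]. The versions known to us which keep $v$ close to $u$ assume a lower curvature bound [8] or bounded geometry [1]. Algebraic manifolds need not satisfy these curvature hypotheses (Remark 4.6).

We prove that they are not needed. Let $M$ be a semi-algebraic $C^2$-submanifold which is closed in $\mathbb R^n$. Then there is a point $v$ satisfying the three inequalities above, with $C\epsilon/\lambda$ in place of $\epsilon/\lambda$, together with
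$$\mu(v)\ge-C\,\frac{\epsilon}{\lambda^2}.$$
The constant $C$ depends only on $n$ and on the complexity of $M$ (Theorem 4.2). To our knowledge, even Omori's principle had not been established for these manifolds.

For a polynomial with a finite unattained infimum, the second order condition holds along a Nash curve (Theorem 4.4). On the other hand, we give an algebraic surface and a polynomial for which it fails on every half-branch of the tangency curve, whatever the centre (Theorem 4.5). The last section shows that $C$ must depend on the degree, and that the localized principle characterizes polynomially bounded o-minimal structures.

The proof moves the centre $a$, in a bounded number of steps, until $v-a$ is tangent to $M$ at the minimizer $v$. It uses the uniform Lipschitz stratifications of Halupczok and Yin [10] and the quasi-convex decomposition of Kurdyka and Parusiński [12]. Lipschitz stratifications with quasi-convex strata are applied to subgradient descent in [4]. A related tangency condition, for Lipschitz partitions of unity, is studied in [21]. Each of our steps doubles the variables, as in viscosity theory [5], with a penalty modelled on the envelope of paraboloids in [2].

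## 2. Lipschitz stratifications

In Sections 2–4, *definable* refers to a fixed polynomially bounded o-minimal structure on the real field [6]. The reader may take it to mean semi-algebraic. A *definable family* of subsets of $\mathbb R^n$ is the family of fibres of a definable subset of $\mathbb R^n\times\mathbb R^k$.

A semi-algebraic set has *complexity at most $D$* if it is a Boolean combination of at most $D$ sets $\{g\ge0\}$ with $\deg g\le D$. The nonempty closed subsets of $\mathbb R^n$ of complexity at most $D$ form a definable family. A constant attached to this family depends only on $n$ and $D$.

Fix a definable family $\mathcal X$ of nonempty closed subsets of $\mathbb R^n$. For $X\in\mathcal X$ we consider filtrations by closed sets
$$\emptyset=X^{-1}\subset X^0\subset\dots\subset X^n=X$$
in which each $\mathring X^j:=X^j\setminus X^{j-1}$ is empty or a $j$-dimensional $C^1$-submanifold. For $x\in\mathring X^j$, let $P_x$ be the orthogonal projection onto $T_x\mathring X^j$.

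A *nearest point chain* of $x$ is a sequence $x_0=x,x_1,\dots,x_m$ obtained as follows. If $x_\ell\in\mathring X^{e_\ell}$, then $x_{\ell+1}$ is a point of $X^{e_\ell-1}$ nearest to $x$. We stop when $X^{e_m-1}=\emptyset$. Put
$$\delta_\ell:=\operatorname{dist}(x,X^{e_\ell-1}).$$
Then $m\le n$ and $0<\delta_0\le\dots\le\delta_m=\infty$. We agree that $1/\infty=0$.

**Proposition 2.1** ([10]). *There are $B\ge1$ and filtrations of the sets $X\in\mathcal X$ as above, forming definable families, such that for every $x\in\mathring X^j$ and every nearest point chain of $x$,*
$$\|(I-P_x)P_{x_1}\cdots P_{x_\ell}\|\le B\,\frac{\delta_0}{\delta_\ell}\qquad(1\le\ell\le m),\tag{2.1}$$
*and, for every $y\in\mathring X^j$ with $\|x-y\|\le\delta_0$,*
$$\|(P_x-P_y)P_{x_1}\cdots P_{x_\ell}\|\le B\,\frac{\|x-y\|}{\delta_\ell}\qquad(0\le\ell\le m).\tag{2.2}$$

This is [10, Theorem 1.3.5], applied to the members of $\mathcal X$ of each dimension, in the form of Definition 1.3.3(3) there with $c=2$. Indeed, $\operatorname{dist}(x,X^i)=\|x-x_{\ell+1}\|$ for $e_{\ell+1}\le i<e_\ell$. So every initial segment of a nearest point chain is a plain chain in the sense of [10, Definition 1.2.3]. The sets need not be bounded.

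A set $S$ is *$\kappa$-quasi-convex* if any $z,z'\in S$ are joined in $S$ by a piecewise $C^1$ arc of length at most $\kappa\|z-z'\|$.

**Proposition 2.2** ([12]). *There is $\kappa=\kappa(n)\ge1$ with the following property. For each definable family of subsets of $\mathbb R^n$ there is an integer $s$ such that every member is a union of $s$ sets, possibly empty, which are $\kappa$-quasi-convex.*

We fix the filtrations of Proposition 2.1. A field $V:\mathbb R^n\to\mathbb R^n$ is *tangent along* $E\subset X$ if $P_zV(z)=V(z)$ for all $z\in E$. Part (i) of the next lemma is the classical argument of Mostowski [15] (see also [18]). We include it to keep track of the constant.

**Lemma 2.3.** *Let $V$ be $L_0$-Lipschitz and tangent along $X^{j-1}$. Put $N(z):=(I-P_z)V(z)$ and $L:=6nBL_0$. Then*

(i) *$N$ is $L$-Lipschitz on $X^j$;*

(ii) *if $S\subset\mathring X^j$ is $\kappa$-quasi-convex, then $|\langle N(z),z'-z\rangle|\le L\kappa^2\|z-z'\|^2$ for all $z,z'\in\overline S$.*

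*Proof.* (i) Note that $N=0$ on $X^{j-1}$. Let $x\in\mathring X^j$, and take a nearest point chain of $x$. Put $w_\ell:=V(x_\ell)-V(x_{\ell+1})$ for $\ell<m$, and $w_m:=V(x_m)$. Then $\|w_\ell\|\le2L_0\delta_\ell$ for $\ell<m$. Since $V$ is tangent at $x_1,\dots,x_m$,
$$V(x)=w_0+\sum_{\ell=1}^mP_{x_1}\cdots P_{x_\ell}w_\ell .$$
Apply (2.1) and (2.2) to this sum; their right-hand sides vanish for $\ell=m$. We get
$$\|N(x)\|\le2nBL_0\operatorname{dist}(x,X^{j-1}),\qquad\|(P_x-P_y)V(x)\|\le2nBL_0\|x-y\|,$$
the latter for $y\in\mathring X^j$ with $\|x-y\|\le\delta_0$.

Now let $y\in X^j$. If $\|x-y\|<\delta_0$, then $y\in\mathring X^j$, and the assertion follows from
$$N(x)-N(y)=(P_y-P_x)V(x)+(I-P_y)(V(x)-V(y)).$$
If $\|x-y\|\ge\delta_0$, then $\operatorname{dist}(y,X^{j-1})\le2\|x-y\|$. The first estimate then gives $\|N(x)\|+\|N(y)\|\le6nBL_0\|x-y\|$.

(ii) Join $z,z'\in S$ by a unit speed arc $c$ in $S$ of length $l\le\kappa\|z-z'\|$. Since $N(c(t))\perp c'(t)$,
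$$|\langle N(z),z'-z\rangle|=\Big|\int_0^l\langle N(z)-N(c(t)),c'(t)\rangle\,dt\Big|\le Ll^2.$$
By (i), the inequality extends to $\overline S\subset X^j$. □

## 3. Functions on closed definable sets

We call $\xi\in\mathbb R^n$ a *tangent vector* of $X$ at $v$ if $\xi=c'(0)$ for some $C^1$-curve $c$ in $X$, defined on a neighbourhood of $0$, with $c(0)=v$.

**Theorem 3.1.** *Let $\mathcal X$ be a definable family of nonempty closed subsets of $\mathbb R^n$. There is $C\ge1$, depending only on $\mathcal X$, with the following property. Let $X\in\mathcal X$, and let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semi-continuous with finite infimum. Let $\epsilon,\lambda>0$, and let $u\in X$ satisfy $f(u)\le\inf_Xf+\epsilon$. Then there are $v\in X$ and a tangent vector $\xi$ of $X$ at $v$ such that*

(i) *$f(v)\le f(u)$, $\ \|v-u\|\le\lambda$ and $\|\xi\|\le C\epsilon/\lambda$;*

(ii) *$f(z)\ge f(v)+\langle\xi,z-v\rangle-\dfrac{C\epsilon}{\lambda^2}\|z-v\|^2$ for all $z\in X$;*

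(iii) *$f(z)\ge f(v)-\dfrac{C\epsilon}{\lambda}\|z-v\|$ for all $z\in X$.*

The function $f$ need not be definable. The essential point is that $\xi$ is tangent. With $K=C\epsilon/\lambda^2$, assertion (ii) says that $v$ minimizes $f+K\|\cdot-a\|^2$ on $X$ for the centre $a=v+\xi/(2K)$.

For the proof, fix $X$, $f$ and a number $r>0$.

**Definition 3.2.** Let $Z\subset X$ and $K\ge1$. A pair $(x,p)\in X\times\mathbb R^n$ with $f(x)<\infty$ is a *$(Z,K)$-support* if

(a) $\|p\|\le Kr$;

(b) $f(y)+\langle p,y-x\rangle+K\|y-x\|^2\ge f(x)$ for all $y\in X$;

(c) $p=V(x)$ for some $K$-Lipschitz field $V$ on $\mathbb R^n$ which is tangent along $Z$.

The following claim enlarges $Z$ by one quasi-convex piece.

**Claim 3.3.** *For $K\ge1$ and $0<\eta\le1$ there is $K'\ge K$, depending only on $K,\eta,n,B,\kappa$, with the following property. Let $Z$ be closed, with $X^{j-1}\subset Z\subset X^j$, and let $S\subset\mathring X^j$ be $\kappa$-quasi-convex. If $(x,p)$ is a $(Z,K)$-support, then there is a $(Z\cup\overline S,K')$-support $(y,p')$ with*
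$$\|y-x\|\le\eta r,\qquad f(y)\le f(x)+\eta r^2.$$

*Proof.* We may assume $S\ne\emptyset$. Put
$$F:=\overline S,\qquad E:=Z\cup F,\qquad d:=\min\{r,\operatorname{dist}(x,Z)\},$$
$$L:=96nBK,\qquad A:=(12\kappa L^2/\eta)^2,\qquad K':=10AL.$$

**Step 1.** We construct a field tangent along $E$. Let $Q(y):=\langle p,y-x\rangle+2K\|y-x\|^2$. By (b),
$$f(y)+Q(y)\ge f(x)+\|y-x\|^2\quad\text{for all }y\in X.\tag{3.1}$$

Take $V$ as in (c). If $d=0$, put $V_1:=V$. If $d>0$, put
$$V_1:=V+\chi\,(\nabla Q-V),\qquad\chi(y):=\min\{1,\max\{0,2-2\|y-x\|/d\}\}.$$
The field $\nabla Q-V$ is $5K$-Lipschitz and vanishes at $x$, so $V_1$ is $16K$-Lipschitz. Moreover, $V_1=V$ on $Z$, and $V_1(y)=\nabla Q(y)$ whenever $\|y-x\|\le d/2$.

By Lemma 2.3, the field $N(z):=(I-P_z)V_1(z)$ is $L$-Lipschitz on $X^j$. It vanishes on $Z$, and
$$\|N(z)\|\le L(d+\|z-x\|)\quad\text{for all }z\in X^j.\tag{3.2}$$
Indeed, if $d=\operatorname{dist}(x,Z)$, this follows from $N|_Z=0$. If $d=r$, it follows from $\|N(z)\|\le\|V_1(z)\|\le Kr+16K\|z-x\|$.

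By Kirszbraun's theorem, $V_1-N$ extends from $X^j$ to a $2L$-Lipschitz field $W$ on $\mathbb R^n$. This field is tangent along $X^j\supset E$. Suppose that a pair $(y,p')$ satisfies
$$\|p'-W(y)\|\le8AL\operatorname{dist}(y,E).\tag{3.3}$$
Then it satisfies (c) for $E$ and $K'$. For $y\in E$ we use $W$ itself, and for $y\notin E$ we use
$$W+\max\Big\{0,\,1-\frac{\|\cdot-y\|}{\operatorname{dist}(y,E)}\Big\}\,(p'-W(y)).$$

**Step 2.** Assume that $\operatorname{dist}(x,F)\ge d/A$; this includes the case $d=0$. Let $z$ be a point of $E$ nearest to $x$. Then $d\le A\|x-z\|$ and
$$p-W(x)=\big(V_1(x)-V_1(z)\big)+N(z)+\big(W(z)-W(x)\big).$$
By (3.2), $\|p-W(x)\|\le(A+4)L\|x-z\|$. Thus (3.3) holds for $(y,p')=(x,p)$, and this pair proves the claim.

**Step 3.** Assume from now on that $\operatorname{dist}(x,F)<d/A$. On $X\times F$ consider the lower semi-continuous function
$$\Phi(y,z):=f(y)+Q(y)-\langle N(z),y-z\rangle+A\|y-z\|^2.$$
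Write $\alpha:=\|y-x\|$ and $\beta:=\|y-z\|$. By (3.1) and (3.2),
$$\Phi(y,z)-f(x)\ge\alpha^2+A\beta^2-L(d+\alpha+\beta)\beta\ge\frac{\alpha^2+A\beta^2}{2}-\frac{L^2d^2}{A}.$$
Here we used $L\alpha\beta\le(\alpha^2+L^2\beta^2)/2$, $\ Ld\beta\le L^2d^2/A+A\beta^2/4$ and $A\ge6L^2$. Hence $\Phi$ attains its minimum. From now on, $(y,z)$ denotes a minimizer.

Compare it with the pair formed by $x$ and a point of $F$ nearest to $x$. By (3.2),
$$\Phi(y,z)\le f(x)+(2L+1)\frac{d^2}{A}\le f(x)+\frac{3L^2d^2}{A}.$$
Therefore $\alpha^2+A\beta^2\le8L^2d^2/A$, and
$$\alpha\le\frac{3Ld}{\sqrt A}\le\frac{\eta d}{4},\qquad\beta\le\frac{3Ld}{A}\le\frac d4,\qquad\|N(z)\|\le2Ld.\tag{3.4}$$
In particular $\|y-x\|\le\eta r$. Furthermore,
$$f(y)\le\Phi(y,z)+\|p\|\alpha+\|N(z)\|\beta\le f(x)+\frac{12L^2r^2}{\sqrt A}\le f(x)+\eta r^2.$$

Put
$$p':=\nabla Q(y)-N(z)+2A(y-z).$$
The point $y$ minimizes $\Phi(\cdot,z)$. This function is the sum of $f$ and a quadratic polynomial with Hessian $2(2K+A)I$ and with gradient $p'$ at $y$. Hence $(y,p')$ satisfies (b) with the constant $2K+A\le K'$. By (3.4), $\|p'\|\le10Lr$, which gives (a).

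**Step 4.** It remains to check (3.3). Let $z'$ be a point of $F$ nearest to $y$, and put $\beta':=\|y-z'\|\le\beta$. Then $\|z-z'\|\le2\beta$. From $\Phi(y,z)\le\Phi(y,z')$ and both parts of Lemma 2.3 we get
$$\begin{aligned}
A\beta^2&\le A\beta'^2+\langle N(z),z'-z\rangle+\langle N(z)-N(z'),y-z'\rangle\\
&\le A\beta'^2+6L\kappa^2\beta^2.
\end{aligned}$$
Since $A\ge8L\kappa^2$, it follows that $\beta\le2\beta'$. Also $\operatorname{dist}(y,Z)\ge d-\alpha\ge\beta$. Thus $\beta\le2\operatorname{dist}(y,E)$.

Finally, $\nabla Q(y)=V_1(y)$ by (3.4), and $W(z)=V_1(z)-N(z)$. So
$$p'-W(y)=\big(V_1(y)-V_1(z)\big)+\big(W(z)-W(y)\big)+2A(y-z).$$
The norm of this vector is at most $(3L+2A)\beta\le8AL\operatorname{dist}(y,E)$. □

*Proof of Theorem 3.1.* The statement is unchanged when $f$ and $\epsilon$ are multiplied by the same positive number. So we may assume $\epsilon=\lambda^2/4$. Let $x$ minimize $f+\|\cdot-u\|^2$ on $X$, and put $r:=\|x-u\|$. Then
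$$f(x)+r^2\le f(u),\qquad r\le\lambda/2.$$
If $r=0$, then (i) and (ii) hold with $v=u$, $\xi=0$ and any $C\ge4$. Suppose that $r>0$. Then $(x,2(x-u))$ is an $(\emptyset,2)$-support, with a constant field in (c).

Apply Proposition 2.2 to each of the families $\mathring X^j$. This gives $X=S_1\cup\dots\cup S_s$, where $s$ depends only on $\mathcal X$, each $S_i\subset\mathring X^{j(i)}$ is $\kappa$-quasi-convex, and $j(1)\le\dots\le j(s)$. Put $Z_0:=\emptyset$ and $Z_i:=\overline S_1\cup\dots\cup\overline S_i$. Then
$$X^{j(i)-1}\subset Z_{i-1}\subset X^{j(i)}.$$

We can therefore apply Claim 3.3 successively for $i=1,\dots,s$, with $\eta=1/s$. We obtain an $(X,K)$-support $(v,p)$, where $K$ depends only on $\mathcal X$, such that
$$\|v-u\|\le2r\le\lambda,\qquad f(v)\le f(x)+r^2\le f(u).$$
By (c), $P_vp=p$. Hence $\xi:=-p$ is a tangent vector of $X$ at $v$. By (a) and (b), assertions (i) and (ii) hold with the constant $4K$.

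For $\|z-v\|\le\lambda$, assertion (iii) follows from (i) and (ii) after doubling the constant. For $\|z-v\|\ge\lambda$, it follows from $f(z)\ge f(v)-\epsilon$. □

## 4. Smooth and polynomial functions on manifolds

Submanifolds are without boundary and carry the induced metric. We put $d_M=\infty$ between different components.

**Lemma 4.1.** *Let $f$ be a $C^2$-function on a $C^2$-submanifold $M\subset\mathbb R^n$. Suppose that $\xi\in T_vM$ and that*
$$f(z)\ge f(v)+\langle\xi,z-v\rangle-K\|z-v\|^2$$
*for all $z\in M$ near $v$. Then $\nabla_Mf(v)=\xi$ and $\mu(v)\ge-2K$.*

*Proof.* Let $\omega\in T_vM$. Writing $M$ locally as a graph over $T_vM$, we find a $C^2$-curve $c$ in $M$ with $c(0)=v$, $c'(0)=\omega$ and $c''(0)\perp T_vM$. Then $(f\circ c)''(0)=\operatorname{Hess}_Mf(\omega,\omega)$. The function
$$t\mapsto f(c(t))-\langle\xi,c(t)-v\rangle+K\|c(t)-v\|^2$$
has a local minimum at $0$. Its first derivative gives $\langle\nabla_Mf(v)-\xi,\omega\rangle=0$. Since $\langle\xi,c''(0)\rangle=0$, its second derivative gives $\operatorname{Hess}_Mf(\omega,\omega)+2K\|\omega\|^2\ge0$. □

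**Theorem 4.2.** *Let $\mathcal X$ be a definable family of nonempty closed subsets of $\mathbb R^n$, for instance the closed semi-algebraic sets of complexity at most $D$. There is $C$, depending only on $\mathcal X$, with the following property. Let $M\in\mathcal X$ be a $C^2$-submanifold, and let $f\in C^2(M)$ be bounded from below. If $\epsilon,\lambda>0$ and $f(u)\le\inf_Mf+\epsilon$, then there is $v\in M$ such that*

(i) *$f(v)\le f(u)$ and $d_M(u,v)\le\lambda$;*

(ii) *$f(z)\ge f(v)-\dfrac{C\epsilon}{\lambda}d_M(v,z)$ for all $z\in M$;*

(iii) *$\|\nabla_Mf(v)\|\le\dfrac{C\epsilon}{\lambda}$ and $\mu(v)\ge-\dfrac{C\epsilon}{\lambda^2}$.*

*Proof.* For $R>0$, let $Y$ be the connected component of $\{z\in M:\|z-u\|\le R\}$ containing $u$. By cell decomposition, all these sets belong to one definable family of closed sets. Let $C_0$ and $s$ be the constants given for this family by Theorem 3.1 and Proposition 2.2.

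The connected set $Y$ is covered by the closures of $s$ quasi-convex pieces, each of $d_M$-diameter at most $2\kappa R$. So its $d_M$-diameter is at most $2\kappa sR$. Take $R:=\lambda/(2\kappa s)$, and apply Theorem 3.1 to $f|_Y$, with $R/2$ in place of $\lambda$. The resulting point $v$ satisfies (i).

Since $\|v-u\|\le R/2$, the set $Y$ contains every $z\in M$ with $d_M(v,z)<R/2$. Lemma 4.1 therefore gives (iii) with $C=2C_0(4\kappa s)^2$. For $z\in Y$, assertion (ii) follows from Theorem 3.1(iii), because $\|z-v\|\le d_M(v,z)$. For $z\notin Y$, it follows from $f(z)\ge f(v)-\epsilon$ and $d_M(v,z)\ge R/2$. □

**Corollary 4.3.** *Let $M$ be a definable $C^2$-submanifold which is closed in $\mathbb R^n$, and let $f\in C^2(M)$ be bounded from below. For every minimizing sequence $\{u_k\}$ there is a minimizing sequence $\{v_k\}$ with*
$$d_M(u_k,v_k)\to0,\qquad\|\nabla_Mf(v_k)\|\to0,\qquad\liminf_k\mu(v_k)\ge0.$$
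*In particular, Omori's maximum principle holds on $M$.*

*Proof.* Apply Theorem 4.2 with $\epsilon_k=f(u_k)-\inf_Mf+1/k$ and $\lambda_k=\epsilon_k^{1/4}$. □

We now turn to polynomials. Let $M$ be a semi-algebraic $C^2$-submanifold which is closed in $\mathbb R^n$. Let $f$ be a polynomial such that $f^*:=\inf_Mf$ is finite and not attained. The *tangency set* with centre $a\in\mathbb R^n$ is
$$\Gamma(a,f):=\{x\in M:\ \nabla_Mf\text{ and }\nabla_M\|\cdot-a\|^2\text{ are linearly dependent at }x\}.$$
It contains the minimizers of $f$ on each set $M\cap\{\|x-a\|=R\}$. The minimum value is a semi-algebraic function of $R$, so it has a limit at infinity, which must be $f^*$. Thus $\Gamma(a,f)$ contains a semi-algebraic curve along which $f\to f^*$. Any such curve can be corrected by a small displacement.

**Theorem 4.4.** *Let $M$ and $f$ be as in the preceding paragraph. Let $\rho:(0,\sigma)\to M$ be a semi-algebraic curve with $f(\rho(\tau))\to f^*$ as $\tau\to0$, and let $\nu\in\{0,1\}$. Then there is a Nash curve $v:(0,\sigma')\to M$ such that, as $\tau\to0$,*

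(i) *$f(v(\tau))\to f^*$ and $\|v(\tau)-\rho(\tau)\|=o(\|\rho(\tau)\|^\nu)$;*

(ii) *$\|v(\tau)\|^\nu\,\|\nabla_Mf(v(\tau))\|\to0$;*

(iii) *$\liminf\|v(\tau)\|^{2\nu}\mu(v(\tau))\ge0$;*

(iv) *for each $\epsilon>0$ and all small $\tau$, we have $f(z)\ge f(v(\tau))-\epsilon\|z-v(\tau)\|$ for all $z\in M$.*

*Proof.* Since $f^*$ is not attained, $\|\rho\|\to\infty$ and $e:=f\circ\rho-f^*>0$. Apply Theorem 3.1 and Lemma 4.1 with $u=\rho$, $\epsilon=e$ and $\lambda=e^{1/4}\|\rho\|^\nu$. For each small $\tau$ we get $v\in M$ with
$$f(v)\le f(\rho),\qquad\|v-\rho\|\le e^{1/4}\|\rho\|^\nu,$$
$$\|\nabla_Mf(v)\|\le Ce^{3/4}\|\rho\|^{-\nu},\qquad\mu(v)\ge-2Ce^{1/2}\|\rho\|^{-2\nu},$$
$$f(z)\ge f(v)-Ce^{3/4}\|\rho\|^{-\nu}\|z-v\|\quad\text{for all }z\in M.$$
These conditions are semi-algebraic in $(\tau,v)$. So they admit a semi-algebraic selection $v(\tau)$, which is Nash for small $\tau$. The assertions follow because $e\to0$ and $\|v\|/\|\rho\|\to1$. □

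For $M=\mathbb R^n$ and $\nu=0$, the results of [16] show that the half-branch of spherical minimizers needs no correction. On other manifolds a correction can be necessary.

We use the following standard formula. If $M=\{G=0\}$ and $\nabla G\neq0$ on $M$, then for any $C^2$-function $g$ defined near $M$,
$$\operatorname{Hess}_Mg=(g''-m_gG'')|_{TM},\qquad m_g:=\frac{\langle\nabla g,\nabla G\rangle}{\|\nabla G\|^2}.\tag{4.1}$$

**Theorem 4.5.** *On $\mathbb R^3$ put $q:=2+x^2+2y^2$ and $h:=y-x^2$, and let*
$$M:=\{q^6(h^2+z^2)=1\},\qquad f:=q^5(h^2+z^2)-z^2.$$
*Then $M$ is a smooth algebraic surface, $f>0$ on $M$, and $\inf_Mf=0$. For every $a\in\mathbb R^3$,*
$$\limsup_{w\in\Gamma(a,f),\ \|w\|\to\infty}\mu(w)\le-2.$$
*Hence no minimizing sequence contained in a tangency set satisfies the second order condition.*

*Proof.* Put $G:=\frac12(h^2+z^2-q^{-6})$, so that $M=\{G=0\}$. We have
$$\nabla G=h\nabla h+ze_3+3q^{-7}\nabla q,\qquad\langle\nabla q,\nabla h\rangle=4h.$$
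Therefore, on $M$,
$$\|\nabla G\|^2\ge(1+4x^2)h^2+z^2\ge q^{-6}.\tag{4.2}$$
So $M$ is smooth. It is unbounded, since it contains the curve $h=0$, $z=q^{-3}$. On $M$ we have $f=q^{-1}-z^2\ge q^{-1}-q^{-6}>0$, and $f\to0$ at infinity.

All estimates below are taken as $w=(x,y,z)\to\infty$ in $M$. Then $|x|\to\infty$, $y\sim x^2$, $q\sim2x^4$ and $|h|,|z|\le q^{-3}$. Moreover,
$$G''=dh^2+dz^2+o(1).\tag{4.3}$$

**Step 1.** We show that $\operatorname{Hess}_M(q^{-1})\to0$. Since $\|\nabla q\|^2\le8q$,
$$0\le\langle\nabla q,\nabla G\rangle=4h^2+3q^{-7}\|\nabla q\|^2\le28q^{-6}.$$
By (4.2), $0\le m_q\le28$. By (4.1) and (4.3), $\operatorname{Hess}_Mq=O(x^2)$. Hence
$$\operatorname{Hess}_M(q^{-1})=-q^{-2}\operatorname{Hess}_Mq+2q^{-3}dq^2\to0.$$

**Step 2.** We show that $z=O(|h|)$ on $\Gamma(a,f)$. On this set the three vectors $\nabla q+2q^2ze_3$, $\nabla G$ and $w-a$ are linearly dependent. Write $[b,c]:=b_1c_2-b_2c_1$. Expanding their determinant along the last coordinate gives
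$$2q^2z\,[\nabla G,w-a]-z\,[\nabla q,w-a]+(z-a_3)\,h\,[\nabla q,\nabla h]=0.$$
Here
$$[\nabla G,w-a]=O(q^{-3}|x|^3),\qquad[\nabla q,\nabla h]=2x+8xy\sim8x^3,$$
$$[\nabla q,w-a]=-2xy+4a_1y-2a_2x\sim-2x^3.$$
Dividing by $x^3$, we get $(2+o(1))z+(8+o(1))(z-a_3)h=0$. This proves the assertion. As $h^2+z^2>0$, it also shows that $h\ne0$ far out on $\Gamma(a,f)$.

**Step 3.** At these points, (4.2) gives $m_{z^2}=2z^2/\|\nabla G\|^2=O(x^{-2})$. Put
$$\omega:=e_3+\theta\nabla h,\qquad\theta:=-\frac{z}{h(1+4x^2+12q^{-7})}=O(x^{-2}).$$
Then $\langle\nabla G,\omega\rangle=0$, $\|\omega\|\to1$ and $dh(\omega)=O(1)$. By (4.3), $G''(\omega,\omega)=O(1)$. So (4.1) gives $\operatorname{Hess}_M(z^2)(\omega,\omega)\to2$. Together with Step 1, this yields $\operatorname{Hess}_Mf(\omega,\omega)\to-2$. □

**Remark 4.6.** Along the curve $z=0$, $h>0$ on this surface, the principal curvatures are the eigenvalues of $G''/\|\nabla G\|$ in the direction $e_3$ and in the direction of the curve. They are asymptotic to $q^3/(2|x|)$ and $-1/(4|x|^3)$. The Gauss curvature is therefore asymptotic to $-\|w\|^4$, well outside the range of the curvature criteria recalled in the introduction.

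## 5. Remarks

We first show that polynomial boundedness is the exact hypothesis for Corollary 4.3.

**Theorem 5.1.** *An o-minimal structure on the real field is polynomially bounded if and only if the conclusion of Corollary 4.3 holds on every definable $C^2$-submanifold which is closed in some $\mathbb R^n$.*

*Proof.* One implication is Corollary 4.3. If the structure is not polynomially bounded, then it defines the exponential function, by Miller's theorem [14]. Put $k:=x^2(1+y^2)$ and
$$M:=\{(x,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^2:\|z\|=e^{-k}\},\qquad f:=\frac{1+y^2}{1+x^2}.$$
Then $M$ is a closed smooth definable hypersurface. Any sequence in $M$ with $x\to\infty$ and $y=1$ is minimizing.

Let $\omega$ be a unit vector tangent to a circle on which $x$ and $y$ are constant. Formula (4.1), with $G=\frac12(\|z\|^2-e^{-2k})$, gives
$$\operatorname{Hess}_Mf(\omega,\omega)=-\frac{\langle\nabla f,\nabla k\rangle}{1+e^{-2k}\|\nabla k\|^2},\qquad\langle\nabla f,\nabla k\rangle=\frac{4x^2y^2}{1+x^2}-\frac{4x^2(1+y^2)^2}{(1+x^2)^2}.$$
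Thus $\operatorname{Hess}_Mf(\omega,\omega)\to-4$ whenever $x\to\infty$ and $y\to1$. No sequence asymptotic to the given one satisfies the second order condition. □

We do not know whether Omori's principle itself, without the requirement $d_M(u_k,v_k)\to0$, holds on closed submanifolds definable in an arbitrary o-minimal structure.

The next two remarks use the following formula. For a metric $E(t)dt^2+w(t)^2d\theta^2$ and a function $f(t)$, the Hessian in the unit $\theta$-direction equals $f'w'/(Ew)$.

**Remark 5.2.** The constant in Theorem 4.2 must grow with the degree. Let $n\ge3$, $m\ge2$ and $x_0:=(1+t^2)/10$. In the coordinates $(t,x_1,\dots,x_{n-3},z)$, with $z\in\mathbb R^2$, consider the smooth surface
$$x_i=x_{i-1}^m\quad(1\le i\le n-3),\qquad\|z\|^2=x_{n-3}^{2m}.$$
Its equations have degree at most $4m$. It is a surface of revolution with $w=x_0^N$, where $N=m^{n-2}$. For $1\le t\le2$ we have
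$$\frac{w'}{w}\ge\frac{4N}5,\qquad E\le1+\frac4{25}\sum_{j\ge1}j^24^{1-j}<2.$$
So $f=(t-3)^2$ has $\mu\le-4N/5$ on this part of the surface. Taking $u$ with $t=3/2$, $\epsilon=9/4$ and $\lambda=1/2$, we get
$$C\ge\frac{4}{45}\,m^{n-2}.$$
Our proof gives no explicit upper bound in terms of the degree, because Propositions 2.1 and 2.2 give none for $B$ and $s$.

**Remark 5.3.** It is not enough for the metric alone to be algebraic. The polynomial metric $dt^2+(dy-4t^3y\,dt)^2$ on $\mathbb R^2$ becomes $dt^2+e^{2t^4}d\theta^2$ in the coordinate $\theta=ye^{-t^4}$, so it is complete. For $f=1/(1+t^2)$ we get $\mu\le-8t^4/(1+t^2)^2$. This bound tends to $-8$ along every minimizing sequence.

**Remark 5.4.** Theorem 3.1 also covers inequality constraints. Let $X$ be given by finitely many polynomial conditions $g_i\ge0$ or $g_i=0$, and let $f$ be a $C^2$-function on $\mathbb R^n$, bounded from below on $X$. Suppose that the gradients of the constraints active at the point $v$ of Theorem 3.1 are linearly independent. The usual necessary conditions, applied to Theorem 3.1(ii), give
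$$\nabla f(v)=\xi+\sum_{i\text{ active}}\ell_i\nabla g_i(v),$$
with $\ell_i\ge0$ for the inequalities. They also give $f''(v)-\sum\ell_ig_i''(v)\ge-(2C\epsilon/\lambda^2)I$ on the orthogonal complement of the active gradients. Since $\xi$ is a tangent vector, it lies in this complement. Hence the $\ell_i$ are exactly the least squares multipliers of $f$ at $v$.
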